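# The ε-Entropy of Geometric Level Set Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-entropy of the signed distance functions on $[0,1]^D$ whose zero level set has surface area less than $s$ is determined asymptotically for every $D\ge2$. Uniformly in $s$, it equals $h_D(s\varepsilon)\varepsilon^{-D}$ up to a power-saving error, where $h_D$ is positive, continuous, nondecreasing and concave. A fixed area constraint therefore has no effect on the leading term. Every value of $h_D$ agrees with the optimal center density of sphere packings up to a factor polynomial in $D$. For uniformly distributed data in the plane, the Rademacher complexity is shown to be asymptotic to $\sqrt{\ln\ln n/(3\pi n)}$ for every $s$.

**Keywords:** level set methods, signed distance function, ε-entropy, sphere packing, Rademacher complexity

## 1. Introduction

The geometric level set classifier of Varshney and Willsky (2010) represents a decision boundary by its signed distance function and penalizes the boundary's surface area. Its natural model classes are the sets $\mathcal F_s$ of signed distance functions on $\Omega=[0,1]^D$ whose boundary has area less than $s$. This paper determines how large these classes are.

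The main theoretical result of Varshney and Willsky, their Theorem 3, approximates the ε-entropy in the uniform metric by

$$H_\varepsilon(\mathcal F_s)\approx q^D+\log_2\Phi\Big(\frac{2s-m-1}{\sqrt m}\Big),\qquad q=\lceil\varepsilon^{-1}\rceil,\quad m=D(q-1)q^{D-1},\tag{1}$$

where $\Phi$ is the standard Gaussian distribution function. The formula is extrapolated from a one-dimensional count and has no error bound. It cannot be asymptotically correct: for fixed $s$ and $D\ge2$, its right side is asymptotic to $(1-D/(2\ln2))\varepsilon^{-D}$, which is negative.

We replace (1) by

$$H_\varepsilon(\mathcal F_s)=\varepsilon^{-D}\big(h_D(s\varepsilon)+O(\varepsilon^{1/(D+1)})\big),\tag{2}$$

uniformly over $0<s\le\infty$. The leading constant tends to $h_D(0)$ if and only if $s\varepsilon\to0$. It approaches that of the unconstrained class as $s\varepsilon\to\infty$. We identify $h_D(0)$ with the center density of optimal sphere packings up to a factor $O(D\log D)$. We also find the exact asymptotics of the Rademacher complexity in the plane, where the entropy integral used by Varshney and Willsky gives only $O(\ln n/\sqrt n)$.

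The closest entropy results concern neighboring classes. Kolmogorov and Tihomirov (1961) show that bounded Lipschitz functions have entropy of order $\varepsilon^{-D}$. Unsigned distance functions are isometric to compact sets under the Hausdorff metric, whose entropy lies essentially between the packing and covering numbers of the domain (see, for example, Lim and Ziegler, 2020). Together with the observation that finite sets have no area, these facts give the order of $H_\varepsilon(\mathcal F_s)$. They give neither a limit nor the dependence on $s$, and their constants differ by a factor exponential in $D$ (Kabatiansky and Levenshtein, 1978). Dudley (1974) treats sets with uniformly smooth boundaries, and Dutta and Nguyen (2018) treat functions of bounded variation in $L_1$. Neither setting registers the tiny components that dominate the entropy here.

Several of our tools have earlier sources. The product inequality for covering numbers goes back to McEliece and Posner (1971) and Lovász (1975). Large-cube limits for packing problems are studied by Cohn and Salmon (2021). Long (2001) and Aiyer et al. (2026) cover real-valued classes at the optimal scale by separating sublevel sets from superlevel sets, the latter using the disambiguation theorem of Alon et al. (2021). We follow that idea, but separate the sets by the nearest neighbor compression of Gottlieb et al. (2018). Semiconcavity is used to bound entropy by Ancona et al. (2016). Classification with Lipschitz functions is analyzed by von Luxburg and Bousquet (2004). In the plane that larger class has Rademacher complexity of order $\sqrt{\ln n/n}$, by the matching theorem of Ajtai et al. (1984).

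Section 2 defines the classes. Section 3 proves (2), relates $h_D$ to sphere packing, and calculates the Rademacher complexity. Section 4 concludes.

## 2. Signed Distance Functions and Surface Area

Throughout, $D\ge2$, $\log$ has base two, and $c,C$ are positive constants that depend only on $D$. We write $d_K$ for the Euclidean distance to a set $K$.

A *signed distance function* $\varphi$ on a closed cube $Q$ is specified by a nonempty closed set $Z\subset Q$ and a locally constant sign on $Q\setminus Z$. It equals $d_Z$ times that sign. It is 1-Lipschitz, because a segment joining points of opposite sign meets $Z$. Its surface area is

$$J(\varphi)=\mathcal H^{D-1}(Z\cap\operatorname{int}Q).$$

On $\Omega$, let $\mathcal F_s=\{\varphi:J(\varphi)<s\}$ for $0<s<\infty$, and let $\mathcal F_\infty$ contain all signed distance functions. Adding two constant functions for the empty boundary would affect none of the theorems.

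The covering number $N_\varepsilon(\mathcal A)$ is the least number of closed uniform balls of radius $\varepsilon$, with arbitrary centers, that cover $\mathcal A$. The ε-entropy is $H_\varepsilon=\log N_\varepsilon$. A set of functions fits in such a ball exactly when its diameter is at most $2\varepsilon$, so this is the definition of Kolmogorov and Tihomirov. Requiring centers in $\mathcal A$ would give an entropy between $H_\varepsilon$ and $H_{\varepsilon/2}$. Covering numbers do not change under uniform closure.

We use standard facts about perimeter (Ambrosio et al., 2000, Chapter 3). Let $J(\varphi)<\infty$ and $E=\{\varphi<0\}$, and let $U\subset Q$ be an open box with side ratios at most two. The relative isoperimetric inequality, and the bound of perimeter by boundary measure, give

$$c\min\{|U\cap E|,|U\setminus E|\}^{(D-1)/D}\le\operatorname{Per}(E;U)\le\mathcal H^{D-1}(Z\cap U).\tag{3}$$

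Our definition allows degenerate boundaries such as finite sets. Part (b) of the next lemma shows that excluding them would not change the entropy or the Rademacher complexity.

**Lemma 1** *(a) For nonempty closed $K\subset Q$, the function $d_K$ is a uniform limit of distance functions of finite sets, which have $J=0$.*

*(b) For $s<\infty$, each $\varphi\in\mathcal F_s$ is a uniform limit of members of $\mathcal F_s$ whose zero set is a smooth hypersurface across which the sign changes.*

**Proof** For (a), take finite nets of $K$.

For (b), extend $1_E$ to $\mathbb R^D$ by repeated reflection and convolve it with a radial mollifier of radius $\eta$. The result $u$ satisfies $\int_\Omega|\nabla u|\le\operatorname{Per}(E;\operatorname{int}\Omega)<s$. It equals one where $\varphi<-\eta$ and zero where $\varphi>\eta$. By the coarea formula and Sard's theorem, some regular level set $\{u=t\}$ with $0<t<1$ has area less than $s$ in $\Omega$.

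Start from the sign of $t-u$. Reverse it inside finitely many disjoint balls that avoid this level set and whose centers form a set within Hausdorff distance $\eta$ of $Z$. If the balls are small enough, the total area remains below $s$. The new boundary is within Hausdorff distance $2\eta$ of $Z$, and the new sign agrees with that of $\varphi$ wherever $|\varphi|>2\eta$. The two signed distance functions therefore differ by at most $6\eta$. ∎

## 3. Entropy and Complexity Analysis

We first show that the entropy is nearly additive over large blocks, which leads to (2). We then estimate the limiting constant as a function of dimension. The Rademacher complexity is treated last.

### 3.1 ε-Entropy

It is convenient to fix the radius at one and let the cube grow. Write $N=N_1$ and $Q_L=[0,L]^D$, with $L\ge1$. For $0\le\sigma\le\infty$, let $\mathcal A(L,\sigma)$ be the signed distance functions on $Q_L$ with $J\le\sigma L^D$. Let $\mathcal A(L,+)$ be all the nonnegative signed distance functions on $Q_L$. Define

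$$a_L(\sigma)=L^{-D}\log N(\mathcal A(L,\sigma)),$$

and define $a_L(+)$ in the same way. The dilation $\varphi\mapsto L\varphi(\cdot/L)$ with $L=1/\varepsilon$ gives

$$a_L(\sigma')\le\varepsilon^DH_\varepsilon(\mathcal F_s)\le a_L(s\varepsilon)\qquad(0\le\sigma'<s\varepsilon),\tag{4}$$

with equality on the right when $s=\infty$.

Dilation by $\kappa\ge1$ maps $\mathcal A(L,\sigma)$ into $\mathcal A(\kappa L,\sigma)$ and multiplies distances by $\kappa$. Hence $L^Da_L(\sigma)$ is nondecreasing in $L$, as is $L^Da_L(+)$. Upper and lower limits in $L$ may therefore be computed along any arithmetic progression.

By (3), a function with $J=0$ does not change sign. Combined with Lemma 1(a), this yields

$$a_L(+)\le a_L(0)\le a_L(+)+L^{-D}.\tag{5}$$

Let $T\varphi=\max\{-3,\min\{\varphi,3\}\}$. The value $T\varphi(x)$ depends only on the sign at $x$ and on the zeros at distance less than three from $x$. The next lemma shows that this local quantity carries all of the entropy.

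**Lemma 2** *(a) Let $\varphi,\psi$ be signed distance functions on $Q$ with $\|\varphi-\psi\|_\infty>2$. After possibly exchanging them, there is a point $x$ with $\psi(x)\le0\le\varphi(x)$ and $\varphi(x)-\psi(x)>2$.*

*(b) If $V\subset Q$ is covered by $m$ sets of diameter at most one, then every class $\mathcal A$ of signed distance functions on $Q$ satisfies*

$$N(T\mathcal A|_{Q\setminus V})\le N(\mathcal A)\le5^mN(T\mathcal A|_{Q\setminus V}).$$

**Proof** Suppose $\varphi(x)-\psi(x)>2$. If $\psi(x)>0$, move to a nearest zero $z$ of $\psi$, where $\varphi(z)\ge\varphi(x)-\psi(x)>2$. The case $\varphi(x)<0$ is symmetric. This proves (a).

By (a), two signed distance functions are more than two apart exactly when their truncations are. Thus $N(\mathcal A)=N(T\mathcal A)$. On a set of diameter at most one, the range of $T\varphi$ lies in one of the five intervals $[j,j+2]$, $j=-3,\dots,1$. Recording one interval for each of the $m$ sets proves (b). ∎

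Taking $V=Q_L$ shows that $a_L\le C$. The *core* of a cube is the set of its points at distance at least three from its boundary. By Lemma 2(b), truncating and restricting to the core of $Q_\ell$ loses at most $C\ell^{D-1}$ bits.

Let $\hat a_\ell$ be the least concave majorant of $a_\ell$ on $[0,\infty)$. Being concave and nonnegative, it is nondecreasing.

**Lemma 3** *For real $\ell\ge7$, integer $k\ge1$, and $0\le\sigma<\infty$,*

$$a_{k\ell}(\sigma)\le\hat a_\ell(\sigma)+C/\ell,\tag{6}$$

$$a_{k(\ell+1)}(\sigma+D/\ell)\ge\hat a_\ell(\sigma)-C/\ell-Ck^{-D}.\tag{7}$$

*For $\star\in\{+,\infty\}$, we have $a_{k\ell}(\star)\le a_\ell(\star)+C/\ell$ and $a_{k(\ell+1)}(\star)\ge a_\ell(\star)-C/\ell$.*

**Proof** To prove (6), divide $Q_{k\ell}$ into $k^D$ blocks $B_i$ of side $\ell$. Given $\varphi\in\mathcal A(k\ell,\sigma)$, let $\varphi_i$ be the signed distance function on $B_i$ with zero set $(Z\cap B_i)\cup\partial B_i$ and the sign of $\varphi$. Then $T\varphi_i=T\varphi$ on the core of $B_i$. The numbers $\sigma_i=J(\varphi_i)/\ell^D$ have mean at most $\sigma$. Hence the integers $j_i=\lceil\ell^Da_\ell(\sigma_i)\rceil$ satisfy

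$$\sum_ij_i\le k^D\big(\ell^D\hat a_\ell(\sigma)+1\big).$$

Let $\mathcal U_j$ be the union of the nested classes $\mathcal A(\ell,\sigma')$ with $\ell^Da_\ell(\sigma')\le j$. The covering number $N$ is the chromatic number of the graph joining functions more than two apart. A graph is $2^j$-colorable if all its finite subgraphs are (de Bruijn and Erdős, 1951), so $N(\mathcal U_j)\le2^j$.

Consequently the truncations with a given vector $(j_i)$, restricted to the cores, are covered by $2^{\sum j_i}$ balls. There are at most $(C\ell^D)^{k^D}$ such vectors. The complement of the cores costs at most $Ck^D\ell^{D-1}$ further bits. This proves (6).

To prove (7), we need a lower bound for products in the maximum metric. For nonempty finite classes $\mathcal B,\mathcal C$,

$$N(\mathcal B\times\mathcal C)\ge\frac{N(\mathcal B)N(\mathcal C)}{1+\ln|\mathcal B|}.\tag{8}$$

Indeed, cover the product by $M$ balls, each a product of two balls. Every element of $\mathcal B$ lies in at least $N(\mathcal C)$ of the first factors. Draw $\lfloor(M/N(\mathcal C))\ln|\mathcal B|\rfloor+1$ first factors independently and uniformly. The expected number of uncovered elements is less than one, so some such draw covers $\mathcal B$. Since $M\ge N(\mathcal C)$, (8) follows.

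Now fix $\sigma_1,\dots,\sigma_{k^D}$ with mean at most $\sigma$. Choose a $1/\ell$-net $\mathcal B_i$ of $\mathcal A(\ell+1,\sigma_i)$ inside that class. Rounding function values on a grid of mesh $c/\ell$ shows that we may take $\ln|\mathcal B_i|\le C\ell^{2D}\ln\ell$. Dilation by $1+1/\ell$ gives

$$N(\mathcal B_i)\ge N_{1+1/\ell}(\mathcal A(\ell+1,\sigma_i))\ge N(\mathcal A(\ell,\sigma_i)).$$

Let $L=k(\ell+1)$, and place any member of $\mathcal B_i$ on the $i$th block of $Q_L$. Keep all signs and zeros, and add the block boundaries to the zero set. These boundaries contribute area at most $DL^D/\ell$. The resulting function belongs to $\mathcal A(L,\sigma+D/\ell)$ and has the prescribed truncation on every core. Lemma 2(b) and repeated use of (8) give

$$L^Da_L(\sigma+D/\ell)\ge\sum_i\big(\ell^Da_\ell(\sigma_i)-C\ell^{D-1}\big).$$

The value $\hat a_\ell(\sigma)$ is the supremum of $\theta a_\ell(\sigma')+(1-\theta)a_\ell(\sigma'')$ over convex combinations $\sigma=\theta\sigma'+(1-\theta)\sigma''$ with $\sigma'\le\sigma''$. Assigning $\sigma'$ to $\lceil\theta k^D\rceil$ blocks and $\sigma''$ to the others proves (7).

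Both constructions preserve nonnegativity. Omitting the area accounting proves the statements for $\star$. ∎

Letting $k\to\infty$ shows that $a_L(+)$ and $a_L(\infty)$ converge. Call their limits $h_D(0)$ and $h_D(\infty)$. Lemma 3 and (5) give

$$|a_L(+)-h_D(0)|+|a_L(0)-h_D(0)|+|a_L(\infty)-h_D(\infty)|\le C/L.\tag{9}$$

We first treat small $s\varepsilon$, which includes every fixed $s$ as $\varepsilon\to0$. Put $w(\sigma)=\sigma\log(1/\sigma)$.

**Theorem 4** *If $0<\varepsilon\le1$ and $0<s\varepsilon\le c$, then*

$$c\,w(s\varepsilon)-C\varepsilon\le\varepsilon^DH_\varepsilon(\mathcal F_s)-h_D(0)\le C\,w(s\varepsilon)^{1/D}+C\varepsilon.$$

**Proof** By (4), it suffices to show that for small $\sigma>0$,

$$c\,w(\sigma)-C/L\le a_L(\sigma)-h_D(0)\le C\,w(\sigma)^{1/D}+C/L.\tag{10}$$

For the upper bound, set $\eta=w(\sigma)^{1/D}\le1/2$. Partition $Q_L$ into cubic cells of side $b$, with $c\eta\le b\le\eta/(2\sqrt D)$. Given $\varphi\in\mathcal A(L,\sigma)$, let $\chi=-1$ on cells in which $\{\varphi<0\}$ occupies more than half the volume, and let $\chi=1$ elsewhere. A cell on which $\varphi$ differs from $\chi|\varphi|$ contains a zero. Hence $\|\varphi-\chi|\varphi|\|_\infty\le\eta$.

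If adjacent cells have different signs, (3) shows that the interior of their union contains area at least $cb^{D-1}$. Each point lies in at most $2D$ such boxes. There are at most $F=D(L/b)^D$ adjacent pairs, and so at most $pF$ of them disagree, where $p=C\sigma b\le1/2$. The disagreeing pairs and one sign determine $\chi$. Thus the logarithm of the number of possible $\chi$ is at most

$$1+pF\log(e/p)\le1+C\eta^{1-D}w(\sigma)L^D=1+C\eta L^D.$$

By dilation and (9), $\mathcal A(L,+)$ has a cover of radius $1-\eta$ whose size has logarithm at most $(1-\eta)^{-D}L^D(h_D(0)+C/L)$. Multiplying its centers by the patterns $\chi$ gives a cover of $\mathcal A(L,\sigma)$ of radius one. The upper bound follows.

For the lower bound we may assume $L\ge7$. Fix $M=\lfloor L/7\rfloor^D$ disjoint closed balls of radius three in $Q_L$. Let $A$ be the surface area of one ball, and put $m=\lfloor\sigma L^D/A\rfloor$. If $m=0$, then $w(\sigma)\le C\sqrt\sigma\le C/L$, and (9) suffices. Suppose $m\ge1$, and note that $M/m\ge c/\sigma$.

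For each set $I$ of $m$ balls and each nonempty finite $K\subset Q_L$, define $\varphi_{I,K}\in\mathcal A(L,\sigma)$ as follows. Its zeros are the boundaries of the chosen balls and the points of $K$ outside them. It is negative exactly in the interiors of those balls.

At distance at least six from the chosen centers, $T\varphi_{I,K}=Td_K$. By Lemmas 1(a) and 2(b), the class with a given $I$ therefore needs at least $5^{-Cm}N(\mathcal A(L,+))$ balls. Functions with different $I$ differ by at least three at some center, so no covering ball meets two of these classes. For small $\sigma$ we obtain

$$L^D\big(a_L(\sigma)-a_L(+)\big)\ge\log\binom Mm-Cm\ge m\big(\log(M/m)-C\big)\ge c\,w(\sigma)L^D.$$

Together with (9), this proves (10). ∎

We now allow arbitrary surface area.

**Theorem 5** *The values $h_D(0)$ and $h_D(\infty)$ extend to a continuous nondecreasing function $h_D$ on $[0,\infty]$, concave on $[0,\infty)$, such that*

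$$\sup_{0<s\le\infty}\big|\varepsilon^DH_\varepsilon(\mathcal F_s)-h_D(s\varepsilon)\big|\le C\varepsilon^{1/(D+1)}\qquad(0<\varepsilon\le1).$$

*For every $\sigma>0$, we have $h_D(\sigma)>h_D(0)$ and $h_D(\sigma)\ge(1+2D^{3/2}/\sigma)^{-D}h_D(\infty)$.*

**Proof** Let $\overline h$ and $\underline h$ be the upper and lower limits of $a_L$. Both are nondecreasing in $\sigma$. Letting $k\to\infty$ in Lemma 3 gives

$$\overline h(\sigma)-C/\ell\le\hat a_\ell(\sigma)\le\underline h(\sigma+D/\ell)+C/\ell.\tag{11}$$

Use the concavity of $\hat a_\ell$ and let $\ell\to\infty$. For $0\le\theta\le1$ this yields

$$\underline h(\sigma)\ge\theta\overline h(\sigma')+(1-\theta)\overline h(\sigma'')\quad\text{whenever }\sigma>\theta\sigma'+(1-\theta)\sigma''.$$

Taking $\sigma'=0$, $\sigma''=\sigma$ and $\theta\downarrow0$ shows that $h_D(\sigma)=\lim_La_L(\sigma)$ exists for $0<\sigma<\infty$. For $\sigma'<\sigma''$, letting $\theta$ decrease to a prescribed weight proves concavity.

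By (10), $h_D$ is continuous at zero and exceeds $h_D(0)$ at every positive argument. Concavity then gives, for small $t>0$,

$$0\le h_D(\sigma+t)-h_D(\sigma)\le h_D(t)-h_D(0)\le Cw(t)^{1/D}.\tag{12}$$

For the rate of convergence we may assume that $L$ is large. By (11) and (12),

$$a_L(\sigma)\le\hat a_L(\sigma)\le h_D(\sigma)+Cw(1/L)^{1/D}.$$

For the reverse bound, write $L=k(\ell+1)$ with $k=\lceil L^{1/(D(D+1))}\rceil$. If $\sigma\ge D/\ell$, apply (7) and (11) at $\sigma-D/\ell$. Otherwise use $a_L(\sigma)\ge a_L(0)$ and (9). In both cases (12) gives

$$a_L(\sigma)\ge h_D(\sigma)-Cw(1/\ell)^{1/D}-Ck^{-D}.$$

All these errors are $O(L^{-1/(D+1)})$, because $\frac1D\big(1-\frac1{D(D+1)}\big)>\frac1{D+1}$. The uniform estimate follows from (4) and continuity when $s<\infty$, and from (9) when $s=\infty$.

Finally, let $b=D/\sigma$ and let $L$ be a multiple of $b$. Given $\varphi\in\mathcal A(L,\infty)$, consider the closed grid cells of side $b$ that meet $Z$. Use their boundaries as a new zero set, make their interiors positive, and keep the sign elsewhere. The new function has area at most $DL^D/b=\sigma L^D$. The two zero sets are within Hausdorff distance $\sqrt D\,b$, and on the chosen cells both functions have modulus at most $\sqrt D\,b$. The functions therefore differ by at most $\eta=2\sqrt D\,b$, and

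$$N\big(\mathcal A(L/(1+\eta),\infty)\big)=N_{1+\eta}(\mathcal A(L,\infty))\le N(\mathcal A(L,\sigma)).$$

Letting $L\to\infty$ proves the last inequality of the theorem, and with it continuity at infinity. ∎

In particular, $\varepsilon^DH_\varepsilon(\mathcal F_{s(\varepsilon)})\to h_D(0)$ if and only if $\varepsilon s(\varepsilon)\to0$. The next subsection shows that $h_D(0)>0$.

### 3.2 Dependence on Dimension

Let $P(L)$ be the largest number of points in $Q_L$ with mutual distances at least two. The optimal *center density* of sphere packings is $\delta_D=\lim_LP(L)/L^D$. If $v_D$ is the volume of the unit ball, then $2^{-D}\le v_D\delta_D\le1$. The first inequality holds because doubling the radii of a maximal packing gives a covering.

**Theorem 6** *For every $D\ge2$ and $0\le\sigma\le\infty$,*

$$\delta_D\le h_D(0)\le4D\log(15D)\,\delta_D,\qquad h_D(\sigma)\le4D(3D+1)\log(15D)\,\delta_D.$$

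**Proof** Take a largest set in $Q_L$ with mutual distances at least $2+\eta$. The distance functions of its nonempty subsets are pairwise more than two apart. Letting $L\to\infty$ and then $\eta\to0$ proves the lower bound.

For the upper bounds, put $\tau=2/(3D)$ and let $Y$ be a maximal $\tau$-separated subset of $Q_L$. Comparing volumes gives

$$|Y|\le\frac{(L+\tau)^D}{v_D(\tau/2)^D}\le(6D)^D\delta_D(L+\tau)^D=:M.$$

For each of the $3D+1$ thresholds $t\in\{0,-\tau,\dots,-2\}$, define

$$Y_t^-(\varphi)=\{y\in Y:\varphi(y)\le t+\tau\},\qquad Y_t^+(\varphi)=\{y\in Y:\varphi(y)\ge t+2-2\tau\}.$$

These sets are at distance at least $\gamma=2-3\tau=2(1-1/D)$. Choose a maximal $\gamma$-separated subset $W_t$ of their union, and label each of its points by the set it came from. Every point of the union is at distance less than $\gamma$ from $W_t$. Its nearest neighbors in $W_t$ therefore carry its own label. This is the observation of Gottlieb et al. (2018).

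Suppose that $\varphi$ and $\psi$ have the same labeled sets $W_t$ but are more than two apart. Take $x$ from Lemma 2(a), and let $t$ be the smallest threshold with $t\ge\psi(x)$. Then $\varphi(x)\ge t+2-\tau$. For $t=-2$ this follows from $\varphi(x)\ge0$, and otherwise it follows from $\psi(x)>t-\tau$. A point of $Y$ within distance $\tau$ of $x$ thus lies in both $Y_t^-(\psi)$ and $Y_t^+(\varphi)$. Its nearest neighbors in $W_t$ would have to carry both labels, a contradiction.

The labeled sets therefore partition the class into sets of diameter at most two. For nonnegative functions we have $\psi(x)=0$, so the single threshold $t=0$ suffices.

Each $W_t$ has at most

$$m=P(2L/\gamma)=(1+o(1))(1-1/D)^{-D}\delta_DL^D$$

points, and $1\le(1-1/D)^{-D}\le4$. The logarithm of the number of labeled sets for one threshold is at most

$$m\log(2eM/m)\le(4+o(1))\,\delta_DL^D\log\big(2e(6D)^D\big).$$

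Since $2e(6D)^D\le(15D)^D$, both upper bounds follow. ∎

Thus $\log h_D(\sigma)=\log\delta_D+O(\log D)$ uniformly in $\sigma$. Finding the entropy constant to within a subexponential factor in $D$ is equivalent to finding the optimal packing density to that accuracy. Since $\log\delta_D=\frac D2\log D+O(D)$, the bound $H_\varepsilon(\mathcal F_s)\le\lceil\varepsilon^{-1}\rceil^D$ suggested by (1) fails in large dimensions, although its order in $\varepsilon$ is correct.

### 3.3 Rademacher Complexity

Let $X_1,\dots,X_n$ be uniform on $\Omega$ and let $\xi_1,\dots,\xi_n$ be uniform signs, all independent. Write

$$\nu(f)=n^{-1/2}\sum_i\xi_if(X_i),\qquad R_n(\mathcal F_s)=n^{-1/2}\,\mathbb E\sup_{\varphi\in\mathcal F_s}\nu(\varphi).$$

In the plane the entropy integral is not sharp, because a distance function can oscillate at a small scale only near its zeros. We will split the function into pieces at each location and scale. The following chaining estimate controls one piece.

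**Lemma 7** *Let $D=2$. Let $\mathcal G$ be a uniformly bounded class of continuous functions supported in a disc $S$, with $H_\varepsilon(\mathcal G)=O(1/\varepsilon)$. For $y\in\mathbb R^2$ and $r\ge n^{-1/2}$, put $W_{y,r}(g)=r^{-1}\nu\big(g((\cdot-y)/r)\big)$. For every $\beta>0$ there is $C_1=C_1(\mathcal G,\beta)$ such that, for all $t\ge0$,*

$$\mathbb E\sup_{g\in\mathcal G}\big(|W_{y,r}(g)|-t(\|g\|_2+\beta)\big)_+\le C_1\big(e^{-t^2/2}+(nr^2)^{-1/2}\big).$$

**Proof** Write $W=W_{y,r}$, and let $\mu$ place mass $(nr^2)^{-1}$ at each point $(X_i-y)/r$. Given the sample, Hoeffding's inequality bounds the probability that $|W(g)|>u\,\mu(g^2)^{1/2}$ by $2e^{-u^2/2}$.

Choose $2^{-j}$-nets $\mathcal G_j\subset\mathcal G$ with $\ln|\mathcal G_j|=O(2^j)$, and let $\pi_jg$ be a nearest net point to $g$. Fix $j_0$. Below, $C_0$ denotes constants depending only on $\mathcal G$. Apply Hoeffding's inequality at level $u$ to $\mathcal G_{j_0}$, and at level $u+C_02^{j/2}$ to the differences $\pi_{j+1}g-\pi_jg$ for $j\ge j_0$. These differences have uniform norm at most $2^{1-j}$. A union bound and summation show that, for $u\ge1$, with conditional probability at least $1-C_1e^{-u^2/2}$,

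$$|W(g)|\le u\big[\mu((\pi_{j_0}g)^2)^{1/2}+C_02^{-j_0/2}\mu(S)^{1/2}\big]\quad\text{for all }g\in\mathcal G.\tag{13}$$

Let $\mathcal E$ be the event that $\mu(S)\le|S|+1$ and that $\mu(g^2)^{1/2}\le\|g\|_2+\beta/2$ for all $g\in\mathcal G_{j_0}$. For $f\ge0$, the variable $\mu(f)$ has mean at most $\int f$ and variance at most $(nr^2)^{-1}\int f^2$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le C_1/(nr^2)$.

Choose $j_0$, depending only on $\mathcal G$ and $\beta$, so that on $\mathcal E$ the bracket in (13) is at most $\|g\|_2+\beta$. Integrating the tail bounds the contribution of $\mathcal E$ by $C_1e^{-t^2/2}$. For every sample, (13) bounds the conditional mean of $\sup_g|W(g)|$ by $C_1\mu(S)^{1/2}$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C_1(nr^2)^{-1/2}$. ∎

**Theorem 8** *The following hold uniformly over $0<s\le\infty$. If $D=2$, then as $n\to\infty$,*

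$$R_n(\mathcal F_s)=(1+o(1))\sqrt{\frac{\ln\ln n}{3\pi n}}.$$

*If $D\ge3$, then $cn^{-1/D}\le R_n(\mathcal F_s)\le Cn^{-1/D}$.*

**Proof** By Lemma 1(a), it suffices to prove the upper bounds for $\mathcal F_\infty$ and the lower bounds for unsigned distance functions.

*Dimensions $D\ge3$.* Dudley's entropy bound is

$$R_n\le C\alpha+Cn^{-1/2}\int_\alpha^{\sqrt D}H_\varepsilon^{1/2}\,d\varepsilon.$$

With $H_\varepsilon\le C\varepsilon^{-D}$ and $\alpha=n^{-1/D}$, it gives the upper estimate. For the lower estimate, use $d_K$ with $K=\{0\}\cup\{X_i:\xi_i=-1\}$. The terms with negative sign vanish. With probability at least one half, each $X_i$ is at distance at least $cn^{-1/D}$ from the origin and all other sample points.

*Upper bound for $D=2$.* Put $t_n=\sqrt{2\ln\ln n}$. The constant comes from the inequality

$$\|g\|_2\le|\{g>0\}|/\sqrt{6\pi}\tag{14}$$

for nonnegative, compactly supported, 1-Lipschitz $g$ on $\mathbb R^2$. To prove it, write $|\{g>0\}|=\pi\rho^2$. The $t$-neighborhood of $\{g>t\}$ lies in $\{g>0\}$, so the Brunn–Minkowski inequality gives $|\{g>t\}|\le\pi(\rho-t)_+^2$. Integrating against $2t\,dt$ proves (14). Equality holds for the cone $(\rho-|x|)_+$.

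Fix a small $a>0$, and let $C_a$ denote constants depending only on $a$. Define

$$G(t)=(\min\{t-a,1-t\})_+,\qquad\zeta(x)=\min\{1,(a^{-1}-a|x|)_+\},\qquad\Lambda=\int_0^\infty\frac{G(t)}{t^2}\,dt\int\zeta.$$

The support of $\zeta$ is the disc $S$ of radius $a^{-2}$. As $a\to0$, the first integral in $\Lambda$ is $\ln(1/a)+O(1)$ and the second is $(1+O(a))|S|$. Hence $\kappa_a=|S|\ln(1/a)/\Lambda\to1$.

Let $\mathcal G$ consist of the functions $G(d_K)\zeta$, for nonempty closed $K\subset\mathbb R^2$. They are $(1+a)$-Lipschitz. If such a function is nonzero, then $d_K\le C_a$ on a square containing $S$. On that square,

$$|x|^2-d_K(x)^2=\sup_{z\in K}\big(2\langle x,z\rangle-|z|^2\big)$$

is convex, bounded by $C_a$, and $C_a$-Lipschitz. Uniformly bounded, uniformly Lipschitz convex functions on a square have ε-entropy $O(1/\varepsilon)$ in the uniform metric (Bronshtein, 1976). Since $v\mapsto G(\sqrt v)$ is Lipschitz, Lemma 7 applies to $\mathcal G$.

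Let $f=d_K$ on $\mathbb R^2$, where $K\subset\Omega$. Put $g_{y,r}=G(d_{(K-y)/r})\zeta\in\mathcal G$, so that

$$g_{y,r}\Big(\frac{x-y}r\Big)=G\Big(\frac{f(x)}r\Big)\,\zeta\Big(\frac{x-y}r\Big).$$

Integrating first in $y$ and then in $r$ verifies the identity

$$f(x)=\frac1\Lambda\int_0^\infty\!\!\int_{\mathbb R^2}\frac1r\,g_{y,r}\Big(\frac{x-y}r\Big)\frac{dy\,dr}r.\tag{15}$$

Applying $\nu$ replaces the integrand by $W_{y,r}(g_{y,r})$. Only pairs with $r\le\sqrt2/a$ and $d_\Omega(y)\le r/a^2$ contribute on $\Omega$, and we restrict to these.

The scales $r<n^{-1/2}$ contribute at most $C_an^{-1/2}$ to $f$, hence at most $C_a$ to $|\nu(f)|$. For $r>a^3$, use Lemma 7 with $t=0$. For $n^{-1/2}\le r\le a^3$, use it with $t=t_n$. We obtain

$$|\nu(f)|\le\frac{t_n}\Lambda\iint_{\Gamma}\big(\|g_{y,r}\|_2+\beta\big)\frac{dy\,dr}r+\Xi_n,\tag{16}$$

where $\Gamma$ consists of the pairs in the last range with $g_{y,r}\not\equiv0$. The random variable $\Xi_n$ does not depend on $f$. For fixed $a$ and $\beta$ its mean is bounded in $n$, because

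$$\int_{n^{-1/2}}^1\Big(\frac1{\ln n}+\frac1{\sqrt n\,r}\Big)\frac{dr}r\le\frac32.$$

For $(y,r)\in\Gamma$, the corresponding piece in (15) is supported in $\Omega'=\{d_\Omega\le2a\}$. It is positive at $x$ only if $a<f(x)/r<1$ and $(x-y)/r\in S$. By (14) and Fubini's theorem,

$$\frac1\Lambda\iint_\Gamma\|g_{y,r}\|_2\frac{dy\,dr}r\le\frac{(1+a)\kappa_a}{\sqrt{6\pi}}\,\big|\{f>0\}\cap\Omega'\big|.$$

Moreover, for each $(y,r)\in\Gamma$ there is a disc of radius $ar/2$, centered in $\Omega'$, whose points $x$ satisfy $a/2<f(x)/r<2$ and $|x-y|\le2r/a^2$. Bound the indicator of $\Gamma$ by $C_ar^{-2}$ times the area of this disc, and apply Fubini's theorem again. This gives $\iint_\Gamma dy\,dr/r\le C_a$.

A signed distance function equals $d_{\{\varphi\le0\}}-d_{\{\varphi\ge0\}}$ on $\Omega$, and the two terms are positive on disjoint parts of $\Omega$. Applying (16) to both yields

$$\limsup_{n\to\infty}\frac{\sqrt n\,R_n(\mathcal F_\infty)}{t_n}\le\frac{(1+a)\kappa_a\,(1+2|\Omega'\setminus\Omega|)}{\sqrt{6\pi}}+C_a\beta.$$

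Let $\beta\to0$ and then $a\to0$. The right side tends to $1/\sqrt{6\pi}$, as required.

*Lower bound for $D=2$.* Fix $0<\theta<1$. Put $M=\lceil(\ln n)^2\rceil$ and $k=\lfloor\ln n/(4\ln M)\rfloor$. At level $j$, partition $\Omega$ into squares of side $M^{-j}$. For such a square $Q$, let $B_Q$ be its open inscribed disc, let $f_Q$ be the distance to the complement of $B_Q$, and put $e_Q=f_Q/\|f_Q\|_2$. Then $|e_Q|\le CM^j$.

Call $B_Q$ *good* if $\nu(e_Q)\ge\theta t_n$. Going through the levels $1,\dots,k$ in order, select each good disc that is disjoint from those already selected. Let $U$ be the union of the selected discs. The sum of their cones is $d_{\Omega\setminus U}$. By the equality case of (14),

$$\nu(d_{\Omega\setminus U})\ge\theta t_n|U|/\sqrt{6\pi}.$$

It remains to prove that $\mathbb E|U|\to1$.

A point in a good disc but outside $U$ lies within $M^{-i-1}$ of the boundary of a disc of some earlier level $i$. All such points have total area at most $Ck/M=o(1)$. It therefore suffices to show that most points lie in a good disc with probability tending to one.

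Let $Q_j$ be the square of level $j$ containing $x$. For uniform $x$, the events $Q_{j+1}\subset B_{Q_j}$ are independent, with a common probability tending to $\pi/4$. Outside a set of area $o(1)$, therefore, $x\in B_{Q_j}$ for at least $k/2$ levels $j\le k$. Fix such an $x$.

Set $e_j=e_{Q_j}1_{Q_j\setminus Q_{j+1}}$. Then $\|e_{Q_j}-e_j\|_2^2\le C/M^2$. The variable $V_j=n^{-1}\sum_ie_j(X_i)^2$ has mean $1-O(M^{-2})$ and variance $O(n^{-1/2})$, since $M^k\le n^{1/4}$. By Chebyshev's inequality, with probability $1-o(1)$ we have

$$|\nu(e_{Q_j}-e_j)|\le1\quad\text{and}\quad V_j\ge\theta\qquad\text{for all }j\le k.$$

Condition on a sample with all $V_j\ge\theta$. The $e_j$ are nonzero on disjoint sets, so the $\nu(e_j)$ are independent sums of random signs. Their variances are $V_j$ and their coefficients are $O(n^{-1/4})$. By the Berry–Esseen theorem, each exceeds $\theta t_n+1$ with probability at least

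$$1-\Phi\big((\theta t_n+1)/\sqrt\theta\big)-O(n^{-1/4})=(\ln n)^{-\theta+o(1)}.$$

There are at least $k/2=(\ln n)^{1-o(1)}$ levels with $x\in B_{Q_j}$. Hence $x$ lies in a good disc with probability tending to one, uniformly over the points considered. Thus $\mathbb E|U|\to1$, and letting $\theta\to1$ completes the proof. ∎

## 4. Conclusion

In two or more dimensions, surface area enters the leading term of the ε-entropy only through the product $s\varepsilon$. At fixed area the entropy is carried by very small components, which use almost no area but change the margin around them. Its constant is the sphere packing center density up to a factor $O(D\log D)$. For uniform data, the area constraint also leaves the order of the Rademacher complexity unchanged, and in the plane it leaves the leading constant unchanged. These statements concern the real-valued margin functions. The area constraint still restricts their signs, as the proof of Theorem 4 shows.

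We have not found a closed form for $h_D$. The exact order of $h_D(\sigma)-h_D(0)$ as $\sigma\to0$ also remains open: our bounds place it between $\sigma\log(1/\sigma)$ and $(\sigma\log(1/\sigma))^{1/D}$.
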